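# Approximating the Lagrangian Relaxation of Fixed-Route Timetabling in Polylogarithmic Parallel Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Trains follow fixed routes, may wait on the way, and compete for resources whose capacities do not depend on time. We show that the Lagrangian relaxation of the resulting time-expanded model can be approximated in polylogarithmic parallel time, however strongly the trains are coupled. A deterministic algorithm returns a fractional timetable that exceeds no capacity by more than a factor $1+\varepsilon$. It also returns multipliers certifying that the cost is at most $1+\varepsilon$ times the optimum plus $\varepsilon$. Suppose $\varepsilon$ is fixed, the data are polynomially bounded nonnegative integers, and costs vary slowly with the delay, as linear and quadratic penalties do. Counting arithmetic operations, the algorithm then has polynomial work and depth polylogarithmic in the model size $N$. A second variant has work $N^{1+o(1)}$ and depth $N^{o(1)}$. The condition of slow variation can be dropped if delays are charged with relative tolerance $\varepsilon$.

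**Keywords:** Lagrangian relaxation, parallel algorithms, train timetabling, time-expanded networks

**MSC 2010:** 90C06; 65Y05, 68W10, 90B35

## 1. Introduction

This paper studies the parallel complexity of time-expanded scheduling models of the form

$$(P)\qquad \text{minimize } c^Tx\quad\text{subject to}\quad Ax\le b,\quad x\in\Omega:=\prod_{v\in V}\Omega_v .$$

Each $v\in V$ is a train with a prescribed route. The set $\Omega_v$ consists of the incidence vectors of its schedules, which differ in where and how long the train waits. The nonnegative matrix $A$ records the use of stations and tracks in each time step. Lagrangian relaxation is an established tool for such models [4, 5]. It leads to

$$(D)\qquad \max_{y\ge0}\ f(y):=-b^Ty+\sum_{v\in V}\min_{x_v\in\Omega_v}(c_v+A_{\bullet,v}^Ty)^Tx_v .$$

The optimal value of (D) equals that of the linear program $(\operatorname{conv}P)$, in which $\Omega$ is replaced by its convex hull.

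Fischer and Helmberg [8] proposed solving such duals by asynchronous processes, each improving a small group of multipliers. The groups grow whenever a dependency is observed. They prove convergence without a time bound, and they note that strong dependencies make their method sequential. In their timetabling experiments its advantage shrinks as long-distance trains are added. This leaves open whether a strongly coupled timetable can be priced in parallel at all. One delayed train may displace a second, which displaces a third, and so on through the network.

We show that it can, at any fixed accuracy. Three assumptions are needed: routes are fixed, constraints are invariant under shifts in time, and the costs of running and waiting vary slowly with the delay (Definition 1). For every feasible instance with nonnegative integer data we compute $\bar x\in\operatorname{conv}\Omega$ and $y\ge0$ with

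$$A\bar x\le(1+\varepsilon)b,\qquad c^T\bar x\le(1+\varepsilon)f(y)+\varepsilon. \tag{1.1}$$

Let $N$ be the size of the time-expanded model and $k$ the largest number of stations on a route. For fixed $\varepsilon$, polynomially bounded data and, say, quadratic delay penalties, we obtain the following bounds in arithmetic operations.

| | depth (parallel time) | total work |
|---|---|---|
| Theorem 12 | $(\log N)^{O(1)}$ | $k^2N(\log N)^{O(1)}$ |
| Theorem 15 | $2^{O(\sqrt{\log N})}$ | $N\,2^{O(\sqrt{\log N})}$ |

Any number of trains may compete for one resource, and a train may visit any number of resources. In the model of [8] the overload in (1.1) can be removed by cancelling an $\varepsilon$-fraction of each train (Corollary 16).

The underlying idea is that a train whose delay is known only up to an interval can be spread uniformly over that interval. Spreading all trains of a feasible timetable in this way raises the loads by at most a constant factor for each interval length. The loss is real, however. If trains without slack occupy every second slot of a track and flexible trains need the other slots, spreading the latter produces load $3/2$. We therefore use spreading only to repair errors. One round of the algorithm has four steps.

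(a) **Lift:** describe schedules by nested windows, each consisting of a part of a route and an interval of delays. Require every window in use to be refined into smaller ones. Weight this requirement by the current price of spreading the train over the window.

(b) **Balance:** satisfy these requirements up to a small weighted error, while bounding the load that would arise if all windows in use were spread.

(c) **Repair:** spread the trains over the windows whose refinement is missing. This increases the price only slightly, and the overload remains logarithmic.

(d) **Update:** adjust the multipliers according to the resulting loads.

Since the overload in each round is logarithmic, polylogarithmically many rounds suffice. The method is synchronous, and its exponents in $1/\varepsilon$ and $\log N$ are too large to suggest practical use in this form. We do not treat free route choice or high accuracy. We also leave open whether polylogarithmic depth and nearly linear work can be had together.

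To our knowledge, no subpolynomial depth bound was available for this relaxation. Price-directive methods [10, 15] need a number of rounds that grows with the number of blocks or constraints, or with the *width*, the largest overload that one round can produce. For general methods of Dantzig–Wolfe type, a dependence on the width is unavoidable [12]. Here the width can equal the number of trains.

Parallel methods for positive linear programs [1, 7, 14, 17] avoid the width, but they need an explicit nonnegative matrix. The arc formulation of $(\operatorname{conv}P)$ contains flow conservation equations, and the path formulation has exponentially many columns. Methods that handle paths implicitly have depth polynomial in the path length [3, 6, 11]. The closest result is due to Haeupler, Jiang, Long, Saranurak and Wang [11]. They obtain subpolynomial depth and almost optimal work for multicommodity flows in *undirected* graphs, and they explain the barrier posed by directed graphs. Time-expanded networks are directed, and we use their time invariance in place of undirectedness.

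Several ingredients are borrowed. Step (d) is the scheme of [15], applied to an oracle of small width as in [11]. The analysis of step (b) adapts the truncated gradient method of Allen-Zhu and Orecchia [1]. Penalizing violated equations and repairing them afterwards follows Sherman [16]. Random delays, averaging over time and randomly shifted subdivisions appear in [13], [9] and [2], respectively. The new parts are the bound on the load of spread windows (Lemma 5) and the two lifted formulations built on it.

Section 2 fixes the model. Section 3 develops the framework and the variant of polylogarithmic depth. Section 4 extends it to almost linear work, and Section 5 applies both variants to the model of [8].

## 2. General Setting

The network of train $v$ has nodes $(i,a)$ with $1\le i\le k_v$ and $0\le a\le s_v$. Node $(i,a)$ means that the train is at its $i$-th station with delay $a$. There are *run arcs* $(i,a)\to(i+1,a)$ and *wait arcs* $(i,a-1)\to(i,a)$. In both cases $a$ is the *delay* of the arc. Its *type* consists of $v$, $i$ and the label run or wait. Each type is either present for all delays or absent, so waiting may be forbidden at a station.

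In addition, *start arcs* lead from a source to an arbitrary set of nodes, and *stop arcs* lead from an arbitrary set of nodes to a sink. The set $\Omega_v$ consists of the incidence vectors of the source–sink paths. A *flow* $x_v$ is a nonnegative combination of these, and $|x_v|$ denotes its value. Thus $\operatorname{conv}\Omega_v$ is the set of flows of value one.

Constraints are indexed by pairs $(\rho,t)$ of a resource $\rho$ and a time $t\in\mathbb Z$. Start and stop arcs do not occur in them. For any other arc $e$, let $e+\tau$ be the arc of the same type whose delay is larger by $\tau$. Whenever both arcs exist, we require

$$A_{(\rho,t+\tau),\,e+\tau}=A_{(\rho,t),\,e},\qquad b_{(\rho,t)}=b_\rho>0. \tag{2.1}$$

Let $M$ be the finite set of nonzero rows. Let $N\ge2$ be the number of nodes plus the number of nonzeros of $A$. All entries of $A$, $b$ and $c$ are integers in $[0,U]$ with $U\ge2$. We assume that $(\operatorname{conv}P)$ is feasible and divide each row by its capacity, so that $b=\mathbf 1$.

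**Definition 1** The costs are *$(\nu,\gamma)$-regular*, $\gamma\ge1$, if each range $\{0,\dots,s_v\}$ comes with a partition into at most $\nu$ intervals, called *bands*, such that $c_e\le\gamma c_{e'}$ for all arcs $e,e'$ of the same type with delays in the same band. Start and stop arcs are exempt.

For example, let the cost of each type be a polynomial in the delay with nonnegative coefficients and degree at most $p$. The bands $\{0\}$ and $[2^r,2^{r+1})$ then give $\nu=O(\log N)$ and $\gamma=2^p$.

Throughout, the costs are $(\nu,\gamma)$-regular, $0<\varepsilon\le1$, and

$$\Lambda:=\nu\gamma\log_2(NU)/\varepsilon .$$

Work and depth refer to a parallel random access machine on which comparisons and the four arithmetic operations take unit time.

For a budget $C\ge\varepsilon/2$, let $A^C$ be $A$ with the additional row $c^T/C$, indexed by $0$, and put $M_0:=M\cup\{0\}$. The *budget problem* asks for one of the following:

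- a point $\bar x\in\operatorname{conv}\Omega$ with $A^C\bar x\le(1+\varepsilon)\mathbf 1$;
- a *certificate*, that is, a vector $\hat y\ge0$ with $\hat y^T(A^Cx-\mathbf 1)>0$ for all $x\in\operatorname{conv}\Omega$.

**Observation 2** *A pair satisfying (1.1) can be obtained from $\Lambda^{O(1)}$ independent budget problems of accuracy $\varepsilon/3$.*

**Proof.** First work with accuracy $\varepsilon$. Use the budgets $C_r=\frac\varepsilon2(1+\varepsilon)^r$, $r\ge0$, up to the first one exceeding $c^T\mathbf 1$. By feasibility, the last budget has no certificate. Let $r$ be the first index for which a point $\bar x$ is returned.

If $r=0$, then $c^T\bar x\le\varepsilon$ and we take $y=0$. Otherwise the certificate $\hat y$ for $C_{r-1}$ has $\hat y_0>0$, again by feasibility. Then $y=C_{r-1}\hat y_M/\hat y_0$ satisfies $f(y)>C_{r-1}$, so $c^T\bar x\le(1+\varepsilon)^2f(y)$. Now replace $\varepsilon$ by $\varepsilon/3$. □

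In Sections 3 and 4 the budget is fixed and we write $A$ for $A^C$.

## 3. A Parallel Framework of Polylogarithmic Depth

### 3.1. Windows and Their Spread Flows

Fix integers $\beta\ge2$ and $H\ge1$ with $\beta^H\ge N$, and put

$$B:=(\nu+1)\beta H,\qquad W:=2\gamma H .$$

The following objects belong to one train $v$, which we omit from the notation.

**Definition 3** A *strip of level $n$*, $0\le n<H$, is an interval $I\subseteq\{0,\dots,s_v\}$ of $\beta^n$ delays. For $n\ge1$ we require that $I\cup\{\max I+1\}$ lies in one band.

A *window* $\omega=(I,i,i')$ consists of a strip and two stations $i\le i'$. It leads from node $(i,\min I)$ to node $(i',\max I)$ and has the level of $I$. Its *spread flow* $\phi_\omega$ is the average, over $a\in I$, of the incidence vectors of the following paths: wait at $i$ until the delay is $a$, run to $i'$, and wait there until the delay is $\max I$. Windows that would need an absent arc are omitted.

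A window of level 0 is an uninterrupted run. Every strip of positive level splits into $\beta$ strips of the next lower level, its *children*.

Let $Q$ be a source–sink path whose first and last nodes in the grid have delays $a_0$ and $a_1$. Let $\sigma\in\{0,\dots,\beta^H-1\}$ be a *shift*. Call a strip $I$ of level $n$ *admissible* for $(Q,\sigma)$ in two cases:

- $n=0$ and $I\subseteq[a_0,a_1]$;
- $n\ge1$, $\min I\equiv\sigma\pmod{\beta^n}$ and $a_0<\min I\le\max I<a_1$.

Children of admissible strips are admissible, and the maximal admissible strips partition $\{a_0,\dots,a_1\}$. The nodes of $Q$ with delay in an admissible strip $I$ form a subpath from some $(i,\min I)$ to some $(i',\max I)$. This defines a window $\omega(I)=(I,i,i')$. If $I$ has positive level, then $Q$ enters it by a wait arc at $i$ and leaves it by a wait arc at $i'$. Hence $\phi_{\omega(I)}$ uses only types that $Q$ uses, and the window exists.

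**Observation 4** *There are at most $B$ maximal admissible strips.*

**Proof.** A maximal admissible strip of level $n$ lies in an interval $I'$ of length $\beta^{n+1}$ with $\min I'\equiv\sigma\pmod{\beta^{n+1}}$, and $I'$ is not an admissible strip. So $I'$ contains $a_0$ or $a_1$, or $I'\cup\{\max I'+1\}$ meets two bands. There are at most $2+(\nu-1)$ such intervals for each $n$, and each contains at most $\beta$ admissible strips of level $n$. □

Write $e\sim_ne'$ if $e$ and $e'$ have the same type and their delays lie in one band and differ by less than $\beta^n$. Define a linear operator $S$ on arc vectors by

$$(Sx)_e:=x_e+\sum_{n=1}^{H-1}\beta^{-n}\sum_{e'\sim_ne}x_{e'} .$$

For start and stop arcs the sum is empty.

A spread flow may wait for almost $\beta^n$ steps at a station where $Q$ waits for only one. The next lemma shows that a random shift compensates for this.

**Lemma 5** *Let $x$ be the incidence vector of $Q$ and let $\sigma$ be uniformly distributed. Then*

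$$x+\mathbb E_\sigma\sum_I\phi_{\omega(I)}\le Sx,$$

*where $I$ ranges over the admissible strips of positive level.*

**Proof.** Fix a level $n\ge1$ and a run or wait arc $e$. For each $\sigma$, at most one admissible strip $I$ of this level has $\phi_{\omega(I)}(e)>0$.

If $e$ is a run arc, this value is $\beta^{-n}$, and $Q$ contains an arc $e'$ of the same type with delay in $I$. Then $e'\sim_ne$.

If $e$ is a wait arc, the value is at most 1, and $e$ lies at the first or last station of $\omega(I)$. So $Q$ contains an arc $e'$ of the same type with delay $\min I$ or $\max I+1$. Both ends of $e$ have their delay in $I$, hence $e'\sim_ne$. Moreover, the delay of $e'$ is congruent to $\sigma$ modulo $\beta^n$. For a fixed $e'$ this has probability $\beta^{-n}$.

In both cases level $n$ contributes at most $\beta^{-n}\sum_{e'\sim_ne}x_{e'}$ in expectation. □

The invariance (2.1) and the ratio $\gamma$ enter only through the following fact.

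**Observation 6** *For every $\mu\in\mathbb R_+^{M_0}$ one can compute $\tilde\mu\in\mathbb R_+^{M_0}$ with*

$$\mu^TAS\le\tilde\mu^TA,\qquad \|\tilde\mu\|_1\le W\|\mu\|_1,$$

*using work $HN(\log N)^{O(1)}$ and depth $H(\log N)^{O(1)}$.*

**Proof.** Extend $\mu$ by zero to all pairs $(\rho,t)$ and put

$$\tilde\mu_{(\rho,t)}:=\sum_{n=0}^{H-1}\beta^{-n}\sum_{|\tau|<\beta^n}\mu_{(\rho,t+\tau)},\qquad\tilde\mu_0:=W\mu_0 .$$

For the rows in $M$, the first inequality follows from (2.1). For row 0 it follows from Definition 1, because each arc is related by $\sim_n$ to fewer than $2\beta^n$ arcs. The norm bound holds since each inner sum has fewer than $2\beta^n$ terms. The sums are computed by sorting the rows and taking prefix sums. □

### 3.2. Linking Windows and Timetables

The algorithm maintains positive multipliers $y\in\mathbb R^{M_0}$ for the rows and $p\in\mathbb R^V$ for the requirements $|x_v|=1$, normalized by $\|y\|_1+\|p\|_1=1$. The *price* of an arc vector $x$ is $\operatorname{pr}(x):=y^TAx$. For a matrix $E$, we write $|E|$ for the matrix of absolute values.

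**Definition 7** A *lifting of quality $K\ge1$* for $(y,p)$ consists of a system $Ez=d$ in variables $z\ge0$ and of nonnegative matrices $\Phi^0,\Phi$ that map $z$ to arc vectors. We require that $E$ has no zero column, that $d\ge0$ and $\|d\|_1\le1$, and that the following hold.

**(L1)** A *repair procedure* turns every $z\ge0$ into flows $x=(x_v)_{v\in V}$ with $|x_v|\le1$, $x\le\Phi z$ and

$$\operatorname{pr}(x)+\sum_vp_v(1-|x_v|)\le\operatorname{pr}(\Phi^0z)+\|Ez-d\|_1 .$$

**(L2)** For every $x^*\in\operatorname{conv}\Omega$ there is a $z^*\ge0$ with

$$Ez^*=d,\qquad\Phi^0z^*=x^*,\qquad\Phi z^*\le Sx^*,\qquad\mathbf 1^T|E|z^*\le K\big(1+\operatorname{pr}(Sx^*)\big).$$

The *work* and *depth* of a lifting are bounds for building it, for the repair, and for multiplying a vector by $E$, $|E|$, $\Phi^0$, $\Phi$ or their transposes.

The conditions in (L2) are preserved under convex combinations, so it suffices to verify them for $x^*\in\Omega$.

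Both repair procedures use a routine that we call *trimming*. Consider a network with a source, a sink and $L$ layers of *inner* nodes, in which all arcs point forward. The *imbalance* of an arc vector $z\ge0$ is $\Delta:=\sum_u|\operatorname{in}_z(u)-\operatorname{out}_z(u)|$, summed over the inner nodes.

**Lemma 8** *Two sweeps over the layers produce a source–sink flow $\hat z\le z$ such that $z-\hat z$ is a nonnegative combination of directed paths with total coefficient at most $\Delta$. These paths may begin and end anywhere.*

**Proof.** Sweep forward. Wherever outflow exceeds the current inflow at an inner node, scale the outgoing arcs down to equality. Call the result $z'$ and put $g=z-z'$. Then $g$ vanishes on the arcs leaving the source, and at inner nodes

$$\operatorname{out}_g-\operatorname{in}_g\le(\operatorname{out}_z-\operatorname{in}_z)_+,\qquad 0\le\operatorname{in}_{z'}-\operatorname{out}_{z'}\le(\operatorname{in}_z-\operatorname{out}_z)_+ .$$

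Now sweep backward, scaling incoming arcs down to the current outflow. This gives a flow $\hat z$. The vector $g'=z'-\hat z$ vanishes on the arcs entering the sink and has the same net inflow as $z'$ at each inner node.

Decompose $g$ and $g'$ into paths leading from nodes of positive net outflow to nodes of positive net inflow. Counting the paths of $g$ at their first nodes and those of $g'$ at their last nodes gives a total of at most $\Delta$. □

**Lemma 9** *Let $\beta=2$, $H=\lceil\log_2N\rceil$ and $k=\max_vk_v$. For every $(y,p)$ there is a lifting of quality $4B+3$, work $k^2N\Lambda^{O(1)}$ and depth $\Lambda^{O(1)}$.*

**Proof.** *Construction.* Each train has a *root network* with a source, a sink, and inner nodes $(r,u)^-$ and $(r,u)^+$ for $1\le r\le B$ and all nodes $u=(i,a)$. Its arcs are

- source $\to(1,u)^-$ for each start arc into $u$,
- $(r,u)^-\to(r,u')^+$ for each window from $u$ to $u'$,
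- $(r,u)^+\to(r+1,u')^-$ for each wait arc from $u$ to $u'$,
- $(r,u)^+\to$ sink for each stop arc out of $u$.

Each of these arcs is a variable and *calls* the arc or window from which it was made.

Next, let $\omega=(I,i,i')$ have positive level, and let $I_1,I_2$ be the children of $I$ in increasing order. For each station $h\in[i,i']$ there is a *split variable* of $\omega$. It calls the window $(I_1,i,h)$, the wait arc at $h$ from $I_1$ to $I_2$, and the window $(I_2,h,i')$, provided these exist. Let $\operatorname{call}_\omega(z)$ be the sum of the variables calling $\omega$, and $\operatorname{split}_\omega(z)$ the sum of its split variables.

The column of $\Phi^0$ for a variable is the sum of the unit vectors of the arcs it calls and the spread flows of the level-0 windows it calls. Put

$$\Phi z:=\Phi^0z+\sum_\omega\operatorname{call}_\omega(z)\,\phi_\omega .$$

Here and below, $\omega$ ranges over windows of positive level. The system $Ez=d$ consists of the following equations, each multiplied by the stated weight:

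- the outflow $\operatorname{start}_v(z)$ of the source of $v$ equals 1, with weight $p_v$;
- flow is conserved at the inner nodes of the root network of $v$, with weight $p_v$;
- $\operatorname{split}_\omega(z)=\operatorname{call}_\omega(z)$, with weight $\operatorname{pr}(\phi_\omega)+1/N$.

*(L1).* Trim the root networks, which defines $\hat z$ on their arcs. Then process the windows by decreasing level. When $\omega$ is reached, $\operatorname{call}_\omega(\hat z)$ is known. Scale its split variables down by a common factor so that

$$\operatorname{split}_\omega(\hat z)=\min\{\operatorname{split}_\omega(z),\operatorname{call}_\omega(\hat z)\}.$$

Since $\hat z\le z$, the remainder $r_\omega:=\operatorname{call}_\omega(\hat z)-\operatorname{split}_\omega(\hat z)$ satisfies

$$0\le r_\omega\le\big(\operatorname{call}_\omega(z)-\operatorname{split}_\omega(z)\big)_+ . \tag{3.1}$$

Put $x:=\Phi^0\hat z+\sum_\omega r_\omega\phi_\omega$. To see that $x_v$ is a flow, start from the trimmed root flow and replace each window by its spread flow. Then, level by level, replace $\operatorname{split}_\omega(\hat z)$ units of $\phi_\omega$ by what the split variables call. Each replacement keeps the two end nodes, and the result is $x_v$.

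If $\Delta_v$ is the imbalance of the root network, Lemma 8 gives $|x_v|\ge\operatorname{start}_v(z)-\Delta_v$. Scale $x_v$ down to value 1 if its value is larger. Then $1-|x_v|\le|1-\operatorname{start}_v(z)|+\Delta_v$. Together with (3.1) and the choice of weights, this proves (L1).

*(L2).* Let $x^*\in\Omega$ and fix a shift. For each train, put one unit on the root path that follows the windows of its maximal admissible strips. This path exists by Observation 4. For each admissible strip $I$ of positive level, put one unit on the split of $\omega(I)$ into the windows of its children.

The resulting $z$ satisfies $Ez=d$, $\Phi^0z=x^*$ and $\Phi z=x^*+\sum_I\phi_{\omega(I)}$. A root path has at most $2B$ inner nodes. Altogether there are at most $N$ admissible strips of positive level. Hence

$$\mathbf 1^T|E|z\le(4B+1)+2+2\operatorname{pr}(\Phi z).$$

Average over the shifts and apply Lemma 5.

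*Work and depth.* Train $v$ has at most $H(s_v+1)$ strips, so there are $O(k^2NBH)$ variables. Each occurs in at most three equations. A spread flow is constant on a rectangle of run arcs, and it is affine in the delay on at most two columns of wait arcs. Products with $\Phi^0$, $\Phi$ and their transposes, as well as the prices $\operatorname{pr}(\phi_\omega)$, therefore reduce to sorting and prefix sums. The repair has $O(B+H)$ phases of polylogarithmic depth. □

The random shift occurs only in the proof of (L2). The lifting contains the strips of all shifts at once.

### 3.3. The Balancing Subproblem

Step (b) has to satisfy packing constraints individually and equations in the $\ell_1$-norm. The next lemma does this in a number of iterations that does not depend on the size of the coefficients.

**Lemma 10** *Let $E$ have $n$ columns, none of them zero. Let $d\ge0$ with $\|d\|_1\le1$, let $D\in\mathbb R_+^{m\times n}$ have first row $\mathbf 1^T|E|$, and let $0<\delta\le\frac14$. In $O(\delta^{-5}\log^2(mn/\delta))$ iterations one finds either*

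*(i) $z\ge0$ with $Dz\le(1+\delta)\mathbf 1$ and $\|Ez-d\|_1\le\delta$, or*

*(ii) $\mu\ge0$ with $\mu^T(Dz^*-\mathbf 1)>0$ for all $z^*\ge0$ satisfying $Ez^*=d$.*

*An iteration consists of sums, coordinatewise operations, and $O(1)$ products with $D$, $E$, $|E|$ and their transposes.*

**Proof.** Scale the variables so that $\mathbf 1^T|E|=\mathbf 1^T$. Then $(Dz)_1=\|z\|_1$. Put $\vartheta=\delta^2/9$, let $q\ge2$ be the least integer with $m(1+\delta)^{-q}\le\vartheta/4$, and put $\eta=\vartheta/(100q)$. With the convention $0/0=0$, define the convex functions

$$F(z):=\frac13\sum_r\frac{(Ez-d)_r^2}{(|E|z+d)_r},\qquad\psi(u):=\sum_j\Big(\frac{u_j}{1+\delta}\Big)^q,\qquad G(z):=F(z)+\psi(Dz).$$

Start at $z^0_\pi=1/(n\sum_jD_{j\pi})$, so that $Dz^0\le\mathbf 1$. As long as $G(z)>\vartheta$, compute $g=\nabla G(z)$ and set

$$\xi_\pi=\min\{g_\pi,1\},\qquad z^+_\pi=z_\pi(1-\eta\xi_\pi)\qquad(\pi=1,\dots,n).$$

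Perform at most $T=\lceil24\ln(3mn)/(\eta\vartheta)\rceil$ steps.

If $G(z)\le\vartheta$ is reached, then $Dz\le(1+\delta)\mathbf 1$. By Cauchy–Schwarz, $\|Ez-d\|_1^2\le3F(z)(\|z\|_1+\|d\|_1)\le\delta^2$, so (i) holds. Assume from now on that all $T$ steps are performed.

*Bounds on the iterates.* With $\theta_r=(Ez-d)_r/(|E|z+d)_r\in[-1,1]$ and $\mu(z):=\nabla\psi(Dz)\ge0$, we have

$$\partial_\pi F=\tfrac13\sum_r\big(2\theta_rE_{r\pi}-\theta_r^2|E_{r\pi}|\big)\in[-1,1],\qquad g=\nabla F+D^T\mu(z).$$

Thus $|\xi_\pi|\le1$ and the iterates stay positive. Let $j$ maximize $D_{j\pi}$, so that $D_{j\pi}\ge1$. If $D_{j\pi}z_\pi\ge1+\delta$, then $\mu_j(z)\ge1$ and $g_\pi\ge0$, so $z_\pi$ does not grow. Therefore $D_{j\pi}z_\pi\le2$ throughout, and

$$z_\pi\le2mn\,z^0_\pi. \tag{3.2}$$

*Change of $G$.* On the segment from $z$ to $z^+$, each $\theta_r$ moves by at most $2\eta/(1-\eta)\le3\eta$. Hence $\partial_\pi F$ moves by at most $4\eta$. The term $(D^T\mu)_\pi\le|g_\pi|+1$ moves by at most $2q\eta$ times its value. So $g_\pi$ moves by at most $2q\eta|g_\pi|+4q\eta$. With $\Gamma:=\sum_\pi z_\pi g_\pi\xi_\pi\ge0$ this gives

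$$G(z^+)-G(z)\le-\tfrac\eta2\Gamma+4q\eta^2\|z\|_1. \tag{3.3}$$

*A potential.* Fix any $z^*\ge0$ with $Ez^*=d$ and put

$$\Psi(z):=\|z\|_1-\sum_\pi z^*_\pi\ln(z_\pi/z^0_\pi)+2G(z).$$

Since $-\ln(1-u)\le u+u^2$ for $|u|\le\frac12$, the first two terms together change by at most $-\eta\,\xi^T(z-z^*)+\eta^2\|z^*\|_1$. From $0\le g_\pi-\xi_\pi\le g_\pi\xi_\pi$ we get $\xi^T(z-z^*)\ge g^T(z-z^*)-\Gamma$. Convexity, $F(z^*)=0$ and $\psi(\mathbf 1)\le\vartheta/4$ give

$$g^T(z-z^*)\ge F(z)+\mu(z)^T(Dz-Dz^*)\ge G(z)-\tfrac\vartheta4-\mu(z)^T(Dz^*-\mathbf 1).$$

Because $G(z)>\vartheta$, we also have $\|z\|_1\le(1+\delta)(1+G(z))\le\frac52G(z)/\vartheta$. Hence $8q\eta\|z\|_1\le G(z)/5$. When these estimates are combined with (3.3), the terms in $\Gamma$ cancel, and

$$\Psi(z^+)-\Psi(z)\le-\tfrac{\eta\vartheta}2+\eta\,\mu(z)^T(Dz^*-\mathbf 1)+\eta^2\|z^*\|_1 .$$

Initially $\Psi\le3$. By (3.2), always $\Psi\ge-\|z^*\|_1\ln(2mn)$. Let $\bar\mu$ be the average of the vectors $\mu(z)$ over the $T$ steps. Summing and dividing by $\eta T$ yields

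$$\bar\mu^T(Dz^*-\mathbf 1)\ge\tfrac{3\vartheta}8-\tfrac\vartheta8\|z^*\|_1 .$$

Add $\vartheta/8$ to the first coordinate of $\bar\mu$. The resulting $\mu$ does not depend on $z^*$ and satisfies $\mu^T(Dz^*-\mathbf 1)\ge\vartheta/4$, which is (ii). □

### 3.4. The Parallel Algorithm

Suppose a lifting of quality $K$ is available for every $(y,p)$.

**Algorithm** *Lift and Repair:*

1. **Initialization.** Give each element of $M_0\cup V$ the weight $u_j=1$. Put
$$K'=K(1+W),\qquad\delta=\frac\varepsilon{20K'},\qquad\alpha=\frac\varepsilon{40W^2},\qquad R=\Big\lceil\frac{10\ln(|M_0|+|V|)}{\alpha\varepsilon}\Big\rceil .$$

2. Repeat the following round $R$ times.

   (a) **Lift.** Set $(y,p)=u/\|u\|_1$ and build the lifting.

   (b) **Balance.** Apply Lemma 10 to $E/K'$, $d/K'$ and the matrix $D$ defined by
$$Dz=\Big(\frac{\mathbf 1^T|E|z}{K'},\ \ \frac{\operatorname{pr}(\Phi^0z)}{\|y\|_1},\ \ \frac{A\Phi z}{W}\Big).$$
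   In case (ii), let $(\mu',\mu'',\mu)$ be the corresponding parts of the returned vector. Compute $\tilde y$ and $\tilde\mu$ by Observation 6 and **STOP** with
$$\hat y=\frac{\mu'}{1+W}\,\tilde y+\frac{\mu''}{\|y\|_1}\,y+\frac1W\,\tilde\mu .$$

   (c) **Repair.** Turn $z$ into flows $x$ by (L1).

   (d) **Update.** Put $\ell_j=(Ax)_j-1$ for $j\in M_0$ and $\ell_v=1-|x_v|$ for $v\in V$. Multiply each weight $u_j$ by $1+\alpha\ell_j$.

3. Average the $R$ vectors $x$, scale the flow of each train to value 1, and return the result.

The variables and equations of our liftings each belong to a single train. Trains interact only through loads, multipliers and a few scalar sums.

### 3.5. Convergence Analysis

**Lemma 11** *The algorithm solves the budget problem. If the liftings have at most $n$ variables, it performs $(KW\log(nN)/\varepsilon)^{O(1)}$ rounds and balancing iterations.*

**Proof.** Suppose it stops in step (b). Let $x^*\in\operatorname{conv}\Omega$ and take $z^*$ from (L2). Lemma 10 (ii) and Observation 6 give

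$$0<\mu'\,\frac{\tilde y^TAx^*-W}{1+W}+\mu''\,\frac{y^T(Ax^*-\mathbf 1)}{\|y\|_1}+\frac{\tilde\mu^TAx^*-W\|\mu\|_1}{W}.$$

Since $\|\tilde y\|_1\le W$ and $\|\tilde\mu\|_1\le W\|\mu\|_1$, the right side is at most $\hat y^T(Ax^*-\mathbf 1)$. So $\hat y$ is a certificate.

Otherwise, Lemma 10 (i) and (L1) show that in every round

$$Ax\le A\Phi z\le2W\mathbf 1,\qquad(y,p)^T\ell\le\delta+K'\delta\le\varepsilon/10 .$$

Thus $\ln\|u\|_1$ grows by at most $\alpha\varepsilon/10$ per round. Since $|\ell_j|\le2W$, each $\ln u_j$ grows by at least $\alpha\ell_j-4\alpha^2W^2$. The average of $\ell_j$ over the rounds is therefore at most

$$\frac\varepsilon{10}+4\alpha W^2+\frac{\ln(|M_0|+|V|)}{\alpha R}\le0.3\,\varepsilon .$$

After the scaling in step 3, every row has value at most $(1+0.3\varepsilon)/(1-0.3\varepsilon)\le1+\varepsilon$. The number of iterations follows from the values of $R$ and $\delta$. □

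**Theorem 12** *Consider a feasible instance as in Section 2, with time-invariant constraints, $(\nu,\gamma)$-regular costs and fixed routes of at most $k$ stations. A deterministic parallel algorithm computes $\bar x\in\operatorname{conv}\Omega$ and $y\ge0$ satisfying (1.1) with depth $\Lambda^{O(1)}$ and work $k^2N\Lambda^{O(1)}$, where $\Lambda=\nu\gamma\log_2(NU)/\varepsilon$.*

**Proof.** Combine Observation 2, Lemma 9 and Lemma 11. Both $K$ and $W$ are $O(\Lambda)$. □

## 4. Extension to Almost Linear Work

The factor $k^2$ arises because a split variable names three stations. We now merge many windows into one *hub*, which records how much flow enters and leaves at each station but not how entries and exits are paired. The drawback is that trimming at one level can cause new imbalances at the next. We control this by using fewer levels. In this section

$$H=\big\lceil\sqrt{\log_2N}\,\big\rceil,\qquad\beta=2^H .$$

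Only the lifting changes. The algorithm and Lemma 11 remain as they are.

### 4.1. Hubs and Their Networks

Arrange the stations of each train in a balanced binary search tree. Let $T_h$ be the interval of stations in the subtree of $h$, so that $\sum_h|T_h|=O(k_v\log N)$. For $i\le i'$, the lowest common ancestor $h$ satisfies $i\le h\le i'$ and $[i,i']\subseteq T_h$.

For $i\le h\le i'$, the spread flow of $(I,i,i')$ is the sum of two halves:

- $\phi^-(I,i,h)$ is the average over $a\in I$ of waiting at $i$ from delay $\min I$ to delay $a$ and running to $h$;
- $\phi^+(I,h,i')$ is the average over $a\in I$ of running from $(h,a)$ to $i'$ and waiting until delay $\max I$.

The halves meet in the uniform distribution on $\{h\}\times I$. Any first half can therefore be joined to any second half with the same $I$ and $h$.

Let $\mathcal W$ be the set of integer powers of two between $1/N$ and $2^{H+1}(2+H\operatorname{pr}(\mathbf 1))$. It has $O(\log(NU/\varepsilon))$ elements. A *hub* is a triple $\kappa=(I,h,w)$ of a strip, a station and a *weight* $w_\kappa=w\in\mathcal W$. It has the level of $I$.

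- Its *entries* are the nodes $u=(i,\min I)$ with $i\in T_h$ and $i\le h$ for which $\phi^-_{\kappa,u}:=\phi^-(I,i,h)$ exists and has price at most $w$.
- Its *exits* are the nodes $u=(i',\max I)$ with $i'\in T_h$ and $i'\ge h$ for which $\phi^+_{\kappa,u}:=\phi^+(I,h,i')$ exists and has price at most $w$.

A *chain network of weight $w\in\mathcal W$* is built from families $\mathcal K_1,\dots,\mathcal K_L$ of hubs of weight at most $w$, where $L\le B$. Its nodes carry a stage $r\le L$ and a counter $\theta\in\{0,\dots,2B\}$. It contains the following arcs whenever stage and counter stay in range. Each arc has a *footprint*, which is an arc vector of the train.

| arc | condition | footprint |
|---|---|---|
| $(r,u,\theta)^-\to(r,\kappa,\theta+\lceil Bw_\kappa/w\rceil)$ | $u$ is an entry of $\kappa\in\mathcal K_r$ | $\phi^-_{\kappa,u}$ |
| $(r,\kappa,\theta)\to(r,u,\theta)^+$ | $u$ is an exit of $\kappa\in\mathcal K_r$ | $\phi^+_{\kappa,u}$ |
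| $(r,u,\theta)^+\to(r+1,u',\theta)^-$ | $u$ is an exit of a hub in $\mathcal K_r$ and $(u,u')$ is a wait arc | that wait arc |

The nodes $(r,\kappa,\theta)$ are the *copies* of $\kappa$. Because of the counter, the copies entered by a directed path have total weight at most $2w$. The path may also begin at a copy. Hence

$$\text{the copies on any directed path have total weight at most }3w. \tag{4.1}$$

We use two kinds of chain networks.

**Root networks.** Each train has one for every $w\in\mathcal W$. Here $L=B$, and each $\mathcal K_r$ contains all hubs of the train with weight at most $w$. A start arc into $u$ gives an arc source $\to(1,u,0)^-$. A stop arc out of $u$ gives arcs $(r,u,\theta)^+\to$ sink. Their footprints are these start and stop arcs.

**Hub networks.** Each hub $\kappa=(I,h,w)$ of positive level has a network of weight $w$ with $L=\beta$. Let $I_1,\dots,I_\beta$ be the children of $I$ in increasing order. The family $\mathcal K_r$ consists of the hubs $(I_r,h',w')$ with $h'\in T_h$ and $w'\le w$. For each entry $u$ of $\kappa$ we add an *entry arc* source $\to(1,u,0)^-$. For each exit $u$ we add a node $u^{\mathrm{out}}$, arcs $(\beta,u,\theta)^+\to u^{\mathrm{out}}$, and an *exit arc* $u^{\mathrm{out}}\to$ sink. These added arcs have footprint zero.

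All arcs except the entry and exit arcs are variables. The entry arc of $\kappa$ at $u$ carries the sum of all variables that lead from $u$ into a copy of $\kappa$, over all networks. The exit arc at $u$ carries the sum of all variables that lead from a copy of $\kappa$ to $u$.

The columns of $\Phi$ are the footprints. The matrix $\Phi^0$ arises by setting to zero the columns of arcs incident to copies of hubs of positive level. The system $Ez=d$ consists of these equations:

- the total outflow $\operatorname{start}_v(z)$ of the sources of all root networks of $v$ equals 1, with weight $p_v$;
- flow is conserved at the inner nodes of a root network of weight $w$ of train $v$, with weight $p_v+7^Hw$;
- flow is conserved at the inner nodes of a hub network of weight $w$, with weight $7^Hw$.

The network of a hub $(I,h,w)$ has $O(\beta B|T_h||\mathcal W|\log N)$ arcs. A root network has $O(B^2Hk_v(s_v+1)|\mathcal W|\log N)$ arcs. So there are $NB^2\Lambda^{O(1)}$ variables in total, and each occurs in at least one and at most three equations.

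### 4.2. Consistency of the Repair Step

**Lemma 13** *This construction satisfies (L1), with a repair procedure of $O(BH)$ parallel phases.*

**Proof.** Trim all root networks. Then process the hub networks by decreasing level. Copies of a hub of level $n$ occur only in root networks and in hub networks of level $n+1$. So when $\kappa$ is reached, the trimmed values $\hat z$ are known at all its copies. Recompute its entry and exit arcs from these values, keep $z$ on the other arcs of its network, and trim.

Let $r^-_{\kappa,u}$ and $r^+_{\kappa,u}$ be the amounts that this trimming removes from the entry and exit arcs. Their totals agree, since flow is conserved at every copy of $\kappa$ and in the trimmed network of $\kappa$. Put

$$x:=\Phi^0\hat z+x^{\mathrm{spr}},\qquad x^{\mathrm{spr}}:=\sum_{\kappa,u}r^-_{\kappa,u}\phi^-_{\kappa,u}+\sum_{\kappa,u}r^+_{\kappa,u}\phi^+_{\kappa,u}.$$

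Each $r^\pm_{\kappa,u}$ is at most the sum of the variables whose footprint it multiplies. Hence $x\le\Phi z$.

*Each $x_v$ is a flow.* The footprints of the trimmed root flows add up to a flow, because at each copy equal amounts of first and second halves meet. Now take the hubs by decreasing level. For a hub $\kappa$, remove its halves in the amounts that remain on its entry and exit arcs after trimming. Add instead the footprints of the trimmed flow in its network. Both vectors transport the same amounts from the same entries to the same exits, so the flow property and the value are kept. The final result is $x_v$.

*The price of $x^{\mathrm{spr}}$.* For a network $\mathcal N$ of weight $w_{\mathcal N}$, let $\Delta_{\mathcal N}$ be its imbalance under $z$, and let $\Delta'_{\mathcal N}$ be its imbalance just before it is trimmed. For root networks the two are equal. For the network of $\kappa$,

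$$\Delta'_{\mathcal N}\le\Delta_{\mathcal N}+\lambda_\kappa,$$

where $\lambda_\kappa$ is the sum of $z-\hat z$ over all arcs incident to copies of $\kappa$.

A path contains at most two arcs at each copy. By Lemma 8 and (4.1), trimming $\mathcal N$ therefore contributes at most $6w_{\mathcal N}\Delta'_{\mathcal N}$ to $\sum_\kappa w_\kappa\lambda_\kappa$.

Put $\Xi:=\sum_{\mathcal N}w_{\mathcal N}\Delta_{\mathcal N}$. Let $\Xi_n$ be the sum of $w_{\mathcal N}\Delta'_{\mathcal N}$ over all root networks and all hub networks of level at least $n$. We have shown that

$$\Xi_H\le\Xi,\qquad\Xi_n\le\Xi+6\,\Xi_{n+1}\quad(1\le n<H),$$

and so $\Xi_1\le7^{H-1}\Xi$.

By Lemma 8, trimming the network $\mathcal N$ of $\kappa$ removes at most $\Delta'_{\mathcal N}$ from its entry arcs, and equally much from its exit arcs. Every half belonging to $\kappa$ has price at most $w_\kappa$. Hence

$$\operatorname{pr}(x^{\mathrm{spr}})\le2\,\Xi_1\le7^H\Xi .$$

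*The values.* Scale $x_v$ down to value 1 if necessary. By Lemma 8, $1-|x_v|$ is then at most $|1-\operatorname{start}_v(z)|$ plus the imbalances of the root networks of $v$. The weights of the equations now give (L1). There are $H$ batches of networks, each with $O(B)$ layers. □

### 4.3. Convergence Analysis

**Lemma 14** *The construction satisfies (L2) with $K=55\cdot14^HB$.*

**Proof.** Let $x^*\in\Omega$, fix a shift, and consider one train $v$. To each admissible strip $I$ we assign a hub $\kappa(I)=(I,h(I),w(I))$. The station $h(I)$ is the lowest common ancestor of the two stations of $\omega(I)$. The weights are defined by increasing level: $w(I)$ is the least power of two with

$$w(I)\ge\frac1N+\operatorname{pr}(\phi_{\omega(I)})+\sum_{I'\text{ child of }I}w(I').$$

Let $w_*$ be the least power of two that is at least the sum of $w(I)$ over the maximal admissible strips.

Let $\Pi_v$ be the sum of $1/N+\operatorname{pr}(\phi_{\omega(I)})$ over all admissible strips. By induction, the weight of a strip of level $n$ is at most $2^{n+1}$ times the part of this sum contributed by the strips contained in it. Therefore

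$$w_*\le2^{H+1}\Pi_v,\qquad\sum_Iw(I)\le2^{H+1}\Pi_v. \tag{4.2}$$

The train has at most $2(s_v+1)$ admissible strips, and the spread flows of one level add up to at most $\mathbf 1$. So $\Pi_v\le2+H\operatorname{pr}(\mathbf 1)$, and all these weights belong to $\mathcal W$. The first and last nodes of $\omega(I)$ are an entry and an exit of $\kappa(I)$. For each child $I'$ of $I$ we have $h(I')\in T_{h(I)}$.

In the root network of weight $w_*$, send one unit through the hubs of the maximal admissible strips. In the network of each $\kappa(I)$ of positive level, send one unit through the hubs of the children of $I$. Use the entries and exits prescribed by the windows. These paths exist: each visits at most $B$ hubs, whose weights add up to at most the weight of the network, so the counter never exceeds $2B$.

Doing this for all trains gives a vector $z$ with $Ez=d$, $\Phi^0z=x^*$ and $\Phi z=x^*+\sum_I\phi_{\omega(I)}$, where the sum is over admissible strips of positive level. Each of the paths has at most $3B$ inner nodes, and $\sum_v\Pi_v\le2+\operatorname{pr}(\Phi z)$. With (4.2),

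$$\mathbf 1^T|E|z\le(6B+1)+6B\cdot7^H2^{H+2}\big(2+\operatorname{pr}(\Phi z)\big)\le K\big(1+\operatorname{pr}(\Phi z)\big).$$

Average over the shifts and apply Lemma 5. □

**Theorem 15** *Under the assumptions of Theorem 12, a deterministic parallel algorithm computes $\bar x\in\operatorname{conv}\Omega$ and $y\ge0$ satisfying (1.1) with*

$$\text{depth }\ 2^{O(\sqrt{\log N})}\Lambda^{O(1)}\qquad\text{and work }\ N\,2^{O(\sqrt{\log N})}\Lambda^{O(1)}.$$

**Proof.** By Lemmas 13 and 14 we have a lifting of quality $\nu\,2^{O(\sqrt{\log N})}$. It has $NB^2\Lambda^{O(1)}$ variables, where $B=\nu\,2^{O(\sqrt{\log N})}$. Products with its matrices and the prices of all halves are computed by sorting and prefix sums, as in Lemma 9. Its work is thus $NB^2\Lambda^{O(1)}$ and its depth is $B\Lambda^{O(1)}$. Apply Lemma 11 and Observation 2. □

## 5. Application to Train Timetabling

In the model of [8, Appendix A], train $v$ has a fixed route, a starting time $t^v_0$, running times $t^v_i$ and a latest time $t^v_{\max}$, which we measure in whole time steps. It may wait at every station and stop at every node. Station capacities and headway times do not depend on time.

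To fit this into Section 2, put $s_v=t^v_{\max}-t^v_0$. Identify $(i,a)$ with the $i$-th station at time $t^v_0+t^v_1+\dots+t^v_{i-1}+a$. Use one start arc of cost zero into $(1,0)$, and give stop arcs only to nodes with time at most $t^v_{\max}$. The source–sink paths are then those of [8].

Write the capacity and headway constraints for all integer times. They satisfy (2.1), and the added rows are redundant. Each of them either meets no source–sink path or is dominated by the first headway row of its track. Their multipliers can be dropped or moved to that row without decreasing $f$.

Stopping every train at its initial node uses no resource, so the instance is feasible. Denote this timetable by $x^{\mathrm{stop}}$.

**Corollary 16** *Consider the model of [8] with polynomially bounded nonnegative integer data. Let the costs of stop arcs be arbitrary, and let the cost of each type of run or wait arc be a polynomial in the delay with nonnegative coefficients and bounded degree. One can compute a feasible solution $x$ of $(\operatorname{conv}P)$ and multipliers $y\ge0$ with*

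$$0\le c^Tx-f(y)\le\varepsilon\,(1+c^Tx^{\mathrm{stop}}).$$

*This takes depth $(\varepsilon^{-1}\log N)^{O(1)}$ with work polynomial in $N/\varepsilon$, or depth $N^{o(1)}\varepsilon^{-O(1)}$ with work $N^{1+o(1)}\varepsilon^{-O(1)}$.*

**Proof.** The costs are $(O(\log N),O(1))$-regular. Take $(\bar x,y)$ from Theorem 12 or 15 and put $x=(\bar x+\varepsilon x^{\mathrm{stop}})/(1+\varepsilon)$. □

Finally, regularity can be exchanged for a tolerance in the delays. For a run or wait arc $e$ of delay $a$, let $c^\varepsilon_e$ be the least cost of an arc of the same type with delay in $[a/(1+\varepsilon),(1+\varepsilon)a]$. For start and stop arcs put $c^\varepsilon_e=c_e$.

**Corollary 17** *Consider a feasible instance as in Section 2, but with arbitrary integer costs in $[0,U]$. Within the bounds of Theorems 12 and 15, with $\Lambda=\log_2(NU)/\varepsilon$, one can compute $\bar x\in\operatorname{conv}\Omega$ and $y\ge0$ such that*

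$$A\bar x\le(1+\varepsilon)b,\qquad(c^\varepsilon)^T\bar x\le(1+\varepsilon)f(y)+\varepsilon,$$

*where $f$ is the dual function for the original costs.*

**Proof.** Use the bands $\{0\}$ and $[(1+\varepsilon)^r,(1+\varepsilon)^{r+1})$. Let $\underline c$ assign to each run or wait arc the least cost of its type within its band, and leave the other costs unchanged. Then $\underline c$ is $(O(\varepsilon^{-1}\log N),1)$-regular, and $c^\varepsilon\le\underline c\le c$. Apply either theorem to $\underline c$, whose dual function is at most $f$. □

For example, Corollary 17 allows a separate due date with a large penalty at every station, provided each permitted delay may be exceeded by the factor $1+\varepsilon$.

## References

[1] Z. Allen-Zhu and L. Orecchia. "Using optimization to break the epsilon barrier: A faster and simpler width-independent algorithm for solving positive linear programs in parallel". In: *Proc. SODA* (2015), pp. 1439–1456.

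[2] S. Arora. "Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems". In: *J. ACM* 45.5 (1998), pp. 753–782.

[3] B. Awerbuch, R. Khandekar, and S. Rao. "Distributed algorithms for multicommodity flow problems via approximate steepest descent framework". In: *ACM Trans. Algorithms* 9.1 (2012).

[4] U. Brännlund, P. O. Lindberg, A. Nõu, and J.-E. Nilsson. "Railway timetabling using Lagrangian relaxation". In: *Transportation Science* 32.4 (1998), pp. 358–369.

[5] A. Caprara, M. Fischetti, and P. Toth. "Modeling and solving the train timetabling problem". In: *Oper. Res.* 50.5 (2002), pp. 851–861.

[6] E. Cohen. "Approximate max-flow on small depth networks". In: *SIAM J. Comput.* 24.3 (1995), pp. 579–597.

[7] J. Diakonikolas and G. Kornowski. *Nearly-Tight Oracle Complexity of Packing and Covering Linear Programs*. arXiv:2611.30805, 2026.

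[8] F. Fischer and C. Helmberg. *A Parallel Bundle Method for Asynchronous Subspace Optimization in Lagrangian Relaxation*. Preprint 2012-2, Fakultät für Mathematik, Technische Universität Chemnitz, 2012.

[9] L. Fleischer and M. Skutella. "Quickest flows over time". In: *SIAM J. Comput.* 36.6 (2007), pp. 1600–1630.

[10] M. D. Grigoriadis and L. G. Khachiyan. "Coordination complexity of parallel price-directive decomposition". In: *Math. Oper. Res.* 21.2 (1996), pp. 321–340.

[11] B. Haeupler, Y. Jiang, Y. Long, T. Saranurak, and S. Wang. *Parallel $(1+\epsilon)$-Approximate Multi-Commodity Mincost Flow in Almost Optimal Depth and Work*. arXiv:2510.20456, 2025.

[12] P. Klein and N. E. Young. "On the number of iterations for Dantzig–Wolfe optimization and packing-covering approximation algorithms". In: *SIAM J. Comput.* 44.4 (2015), pp. 1154–1172.

[13] F. T. Leighton, B. M. Maggs, and S. B. Rao. "Packet routing and job-shop scheduling in O(congestion + dilation) steps". In: *Combinatorica* 14.2 (1994), pp. 167–186.

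[14] M. Luby and N. Nisan. "A parallel approximation algorithm for positive linear programming". In: *Proc. STOC* (1993), pp. 448–457.

[15] S. A. Plotkin, D. B. Shmoys, and É. Tardos. "Fast approximation algorithms for fractional packing and covering problems". In: *Math. Oper. Res.* 20.2 (1995), pp. 257–301.

[16] J. Sherman. "Nearly maximum flows in nearly linear time". In: *Proc. FOCS* (2013), pp. 263–269.

[17] N. E. Young. "Sequential and parallel algorithms for mixed packing and covering". In: *Proc. FOCS* (2001), pp. 538–546.
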